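# Plain averages on subobjects match any BDDC constraints up to polylogarithmic factors for scalar diffusion with pointwise weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study BDDC preconditioners whose only constraints are arithmetic averages over disjoint sets of interface nodes, called subobjects. We consider scalar diffusion in two or three dimensions, with lowest-order elements on a shape-regular mesh and an arbitrary positive coefficient on each element. The subdomains may have any shape, but each has boundedly many neighbors and at most $n$ interface nodes. Fix any nonnegative pointwise weighting, and suppose that some $k$ linear constraints, for instance adaptive ones, give the condition number $\theta$. We prove that at most $Ck(1+\log n)^{33}$ subobjects give a condition number of at most $C\theta(1+\log n)^{23}$. The constant is independent of the coefficient, the weights, and the shape and number of the subdomains. This is an existence result, and the subobjects may be disconnected. Two three-dimensional examples show that some logarithmic loss is unavoidable and that connected subobjects can lose a factor of order $n$.

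*Keywords:* BDDC, subobjects, adaptive coarse spaces, heterogeneous problems, graph Laplacians

*MSC:* 65N55, 65N22, 65F08

## 1. Introduction

For regular subdomains of size $H$, a mesh of size $h$ and a coefficient that is constant on each subdomain, the condition number of BDDC is at most $C(1+\log(H/h))^2$ [5, 11]. The constraints behind this bound are very simple: values at vertices and arithmetic averages over edges and faces. They cease to be sufficient when the coefficient varies strongly inside the subdomains.

Adaptive methods [8, 9, 14, 16] repair this by deriving constraints from local eigenvectors. They handle any coefficient, but replace the averages by general linear functionals. Badia, Martín and Nguyen [3, 4] took another route. Their method, BDDC-SO, keeps arithmetic averages and takes them over pieces of edges and faces. For pieces of size $L$ they obtain the bound $C(1+\log(L/h))^2$, provided the pieces come from regular subsubdomains on which the coefficient is nearly constant. Weighted averages lie between the two approaches. Their robustness has been proved under quasi-monotonicity assumptions [17], and observed for a wider range of coefficients with the frugal coarse space [7].

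Subobjects can reach any condition number, since they may shrink to single nodes. The real question is how many are needed. For a general coefficient, the rule of [3, 4] can produce one subobject per node even when a few adaptive constraints would do. One would like to know whether this is a weakness of that rule or of plain averages themselves. In three dimensions there is no evident geometric answer, because channels can join distant points of a face in any pattern without meeting.

In this work, we show that plain averages lose at most polylogarithmic factors. Consider scalar diffusion with a fixed nonnegative pointwise weighting, and subdomains with boundedly many neighbors and at most $n$ interface nodes each. If any $k$ constraints give the condition number $\theta$, then there is a family $\mathcal P$ of disjoint, possibly disconnected, subobjects with

$$
|\mathcal P|\le C\,k\,(1+\log n)^{33},\qquad \kappa\le C\,\theta\,(1+\log n)^{23}.
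$$

The comparison holds for each individual coefficient and against all linear constraints, including nonlocal ones. We know of no earlier published comparison of this kind. The exponents are large and have not been optimized. The result describes what subobjects can achieve; it does not provide a cheap rule for finding them.

The proof turns a count of large eigenvalues into an inequality for functions of small support, and uses a heat flow to group interface nodes. Several ingredients are borrowed. The local eigenproblem is of the type introduced by Spillane and Rixen [20]. The link between eigenvalue counts and small supports is familiar, for a single graph Laplacian, from higher-order Cheeger inequalities [10]. Here it is needed for a pair of Laplacians. The use of entropy dissipation along a heat flow adapted to the test function follows an idea of Gurel-Gurevich, Nachmias and Sachdeva [6], who sharpened the localization theorem for electrical flows of [18]. We also use Maz'ya's truncation [15] and a variant of effective resistance sampling [19].

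## 2. Model problem and BDDC framework

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected domain with a conforming shape-regular mesh, which need not be quasi-uniform. We discretize

$$
a(u,v)=\int_\Omega\alpha\,\nabla u\cdot\nabla v\,dx
$$

by continuous $P_1$ or $Q_1$ elements, with homogeneous Dirichlet conditions on a nonempty union of boundary facets. The coefficient $\alpha$ is an arbitrary positive constant on each element.

Let $\{\Omega_i\}$ be a partition into unions of elements. Let $\Gamma$ be the set of non-Dirichlet nodes shared by at least two subdomains, and put

$$
\Gamma_i=\Gamma\cap\overline\Omega_i,\quad I(\xi)=\{i:\xi\in\Gamma_i\},\quad I_i=\{l:\Gamma_l\cap\Gamma_i\ne\emptyset\},
$$

$$
m=\max_i|I_i|,\qquad n=\max_i|\Gamma_i|.
$$

For regular subdomains, $n$ is of order $(H/h)^{d-1}$. From now on, $C$ denotes a constant that depends only on $m$ and on the shape regularity of the mesh.

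Set $W_i=\mathbb R^{\Gamma_i}$ and $W=\prod_iW_i$. Let $U\cong\mathbb R^\Gamma$ be the subspace of continuous vectors. For $v\in W_i$, let $S_i(v)$ be the least energy of a finite element function on $\Omega_i$ with interface values $v$, and put $S(w)=\sum_iS_i(w_i)$. We use the same letter for a quadratic form and its bilinear form.

A *pointwise weighting* is an operator $E:W\to U$ of the form

$$
Ew(\xi)=\sum_{i\in I(\xi)}\delta_i(\xi)w_i(\xi),\qquad \delta_i(\xi)\ge0,\quad\sum_{i\in I(\xi)}\delta_i(\xi)=1. \tag{1}
$$

This covers multiplicity, coefficient and stiffness weights, as well as the weights of [3].

**Definition 1.** A *BDDC space* is a subspace $U\subset\widetilde W\subset W$ on which $S$ is positive definite. Its *number of constraints* is its codimension in $W$. The associated preconditioner maps $r\in U'$ to $Ew$, where $w\in\widetilde W$ solves $S(w,z)=\langle r,Ez\rangle$ for all $z\in\widetilde W$. We put

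$$
\kappa(\widetilde W)=\max_{0\neq w\in\widetilde W}\frac{S(Ew)}{S(w)}. \tag{2}
$$

All eigenvalues of the preconditioned operator are at least one [12], and (2) is the largest of them. Interior unknowns, when present and retained, add the eigenvalue one [13]. We therefore call (2) the condition number.

A *Laplacian* on a finite set is a form $\sum_{\{x,y\}}c_{xy}(f(x)-f(y))^2$ with conductances $c_{xy}\ge0$. By shape regularity, the energy on an element $T$ of diameter $h_T$ is uniformly equivalent to the Laplacian with conductance $\alpha_Th_T^{d-2}$ between any two of its nodes. Merge all Dirichlet nodes into one point $o$. Eliminating a vertex from a Laplacian gives a Laplacian. Hence, at the cost of a bounded factor in (2), we may assume in Section 4 that

$$
S_i(v)=\sum_{\{\xi,\eta\}\subset\Gamma_i\cup\{o\}}s^i_{\xi\eta}\,(v(\xi)-v(\eta))^2,\qquad s^i_{\xi\eta}\ge0,\quad v(o)=0. \tag{3}
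$$

## 3. Constraints associated with arbitrary subobjects

An *object* is a class of interface nodes with the same set $I(\xi)$. For regular partitions, the objects are the faces, edges and vertices. Each $\Gamma_i$ consists of at most $2^m$ objects.

**Definition 2.** A *subobject* is a nonempty subset of an object. For a family $\mathcal P$ of pairwise disjoint subobjects, let

$$
\widetilde W(\mathcal P)=\Big\{w\in W:\ \sum_{\xi\in\Lambda}w_i(\xi)=\sum_{\xi\in\Lambda}w_l(\xi)\ \text{ whenever }\Lambda\in\mathcal P,\ \Lambda\subset\Gamma_i\cap\Gamma_l\Big\}.
$$

The coarse problem has one unknown per subobject, namely the arithmetic average over it. The whole coarse space is specified by giving each interface node at most one label.

**Remark 3.** In [3], subobjects are formed by the interface nodes that lie in the same subsubdomains. Definition 2 keeps the constraints of that method and leaves the choice of the sets free. Splitting or adding a subobject shrinks $\widetilde W(\mathcal P)$, so it cannot increase (2).

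## 4. Convergence Analysis

We can now state the comparison theorem.

**Theorem 4.** *In the setting of Section 2, fix a pointwise weighting (1), and let $\widetilde W_*$ be any BDDC space with $k$ constraints. There is a family $\mathcal P$ of pairwise disjoint subobjects such that $\widetilde W(\mathcal P)$ is a BDDC space and*

$$
|\mathcal P|\le C\,k\,(1+\log n)^{33},\qquad
\kappa\big(\widetilde W(\mathcal P)\big)\le C\,(1+\log n)^{23}\,\kappa(\widetilde W_*).
$$

The theorem follows from a statement about two Laplacians. In it, several vertices may lie over one *site*, just as several subdomains may have an unknown at one node. The random availability of sites will let neighboring subdomains share an interface without conflict.

**Proposition 5.** *Let $V\subset Z\times\{1,\dots,m\}$ have at most $n$ elements, where $n\ge n_0(m)$, and put $\lambda=\log n$. Call the elements of $Z$ sites. Let $N$ and $A$ be Laplacians on $V$. Let $\tau$ be a nonnegative measure on $V$ whose total mass is a positive integer $k$, and assume that*

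$$
N(g)\le A(g)\qquad\text{whenever }\ \tau(\operatorname{supp}g)\le1. \tag{4}
$$

*Declare each site available, independently, with probability $1/m$. With probability at least $1-1/n$, there is a family of at most $Ck\lambda^{33}$ disjoint sets of sites with the following two properties. Each set is a singleton or consists of available sites. Moreover,*

$$
N(f)\le C\lambda^{23}\big(A(f)+N(z)\big) \tag{5}
$$

*for all $f,z\in\mathbb R^V$ such that*

$$
\sum_{\xi\in\Lambda:\ (\xi,l)\in V}(f-z)(\xi,l)=0\qquad\text{for every set $\Lambda$ of the family and every $l$.} \tag{6}
$$

We first deduce the theorem and then prove the proposition. Both proofs use the fact that two positive semidefinite forms on a finite-dimensional space have a common orthogonal basis.

### 4.1. Proof of Theorem 4

*Step 1: local eigenvalue counts.* Let $\theta=\kappa(\widetilde W_*)\ge1$. Extend $\delta_l$ and every $v\in W_l$ by zero to $\Gamma\cup\{o\}$. Regard $\delta_lv$ as an element of $U$, and put $M_l(v)=S(\delta_lv)$. Take a basis of $W_l$ that is orthogonal for both $M_l$ and $S_l$. Let $Y_l$ be the span of the basis vectors with $M_l>\theta S_l$, and let $k_l=\dim Y_l$.

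Color the subdomains with $m^2$ colors so that $I_l\cap I_{l'}=\emptyset$ for distinct $l,l'$ of the same color. On the direct sum of the spaces $Y_l$ of one color,

$$
S(Ew)=\sum_lM_l(w_l)>\theta S(w)\qquad\text{for }w\ne0.
$$

This direct sum meets $\widetilde W_*$ only in zero, so its dimension is at most $k$. Hence $\sum_lk_l\le m^2k$.

*Step 2: functions of small support.* Let $e=\{\xi,\eta\}$ run over the edges of all the forms (3), with conductances $s_e$. Then $M_l(v)=|Gv|^2$, where

$$
(Gv)_e=\sqrt{s_e}\,\big(\delta_l(\xi)v(\xi)-\delta_l(\eta)v(\eta)\big).
$$

Let $P$ be the orthogonal projection onto $GY_l$. By the choice of the basis,

$$
|Gv|^2\le\theta S_l(v)+|PGv|^2 .
$$

Define a measure on $\Gamma_l$ by $\tau_l(\xi)=2\sum_{e\ni\xi}P_{ee}$. Its mass is at most $4k_l$. If $\tau_l(\operatorname{supp}v)\le1$, the principal submatrix of $P$ on the support of $Gv$ has trace at most $1/2$. Then $|PGv|^2\le|Gv|^2/2$, and therefore

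$$
M_l(v)\le2\theta S_l(v). \tag{7}
$$

We need a stronger form of (7). Label each edge so that $\delta_l(\xi)\ge\delta_l(\eta)$, and put

$$
T_l(v)=\sum_es_e\big(\delta_l(\xi)-\delta_l(\eta)\big)^2v(\xi)^2,\qquad
T_l'(v)=\sum_es_e\,\delta_l(\eta)^2\big(v(\xi)-v(\eta)\big)^2 .
$$

Let $\tau_l(\operatorname{supp}v)\le1$, and set $v_j=\min\{(|v|-2^j)_+,2^j\}$ for $j\in\mathbb Z$. Each $v_j$ satisfies (7). Also $\sum_jS_l(v_j)\le S_l(v)$, because $\sum_j|v_j(\xi)-v_j(\eta)|\le|v(\xi)-v(\eta)|$.

If $2^{j+1}\le|v(\xi)|<2^{j+2}$, then $v_j(\xi)=2^j\ge v_j(\eta)$, so

$$
\delta_l(\xi)v_j(\xi)-\delta_l(\eta)v_j(\eta)\ge\tfrac14\big(\delta_l(\xi)-\delta_l(\eta)\big)|v(\xi)| .
$$

Thus $T_l(v)\le16\sum_jM_l(v_j)\le32\theta S_l(v)$. Since $T'_l\le2M_l+2T_l$, we obtain

$$
T'_l(v)+2T_l(v)\le132\,\theta S_l(v)\qquad\text{whenever }\ \tau_l(\operatorname{supp}v)\le1. \tag{8}
$$

*Step 3: two Laplacians for each subdomain.* Fix $i$ and let $K_i=\sum_{l\in I_i}k_l$. If $K_i=0$, then for every $w\in W$,

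$$
S_i(Ew)\le m\sum_{l\in I_i}M_l(w_l)\le m\theta\sum_{l\in I_i}S_l(w_l),
$$

and this subdomain needs no subobjects. Suppose that $K_i\ge1$. Let

$$
V=\{(\xi,l):l\in I_i,\ \xi\in\Gamma_l\}\cup\{o\}.
$$

The site of $(\xi,l)$ is $\xi$, and $o$ has a site of its own. We write $f(o,l)=f(o)$ for all $l$.

For an edge $e=\{\xi,\eta\}\subset\Gamma_i$ of $S_i$, choose a nonnegative matrix $\pi^e$ with row sums $\delta_l(\xi)$, column sums $\delta_l(\eta)$ and diagonal entries $\min\{\delta_l(\xi),\delta_l(\eta)\}$. This is a maximal coupling of two probability vectors. For an edge $e=\{\xi,o\}$, let $\pi^e$ be diagonal with entries $\delta_l(\xi)$. Define

$$
N(f)=\sum_{e=\{\xi,\eta\}}s^i_e\sum_{l,l'}(\pi^e_{ll'})^2\big(f(\xi,l)-f(\eta,l')\big)^2,\qquad
A(f)=132\,\theta\sum_{l\in I_i}S_l\big(f(\cdot,l)-f(o)\big).
$$

Only vertices of $V$ occur with nonzero coefficients, and both forms are Laplacians on $V$. Put $\tau(\xi,l)=\tau_l(\xi)$, and choose $\tau(o)\ge2$ so that $\tau(V)=6K_i$.

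We verify (4). If $\tau(\operatorname{supp}g)\le1$, then $g(o)=0$ and (8) applies to each $g_l=g(\cdot,l)$. On edges inside $\Gamma_i$, the diagonal entries of $\pi^e$ contribute at most $\sum_lT'_l(g_l)$ to $N(g)$. The off-diagonal entries of row $l$ sum to $(\delta_l(\xi)-\delta_l(\eta))_+$, and those of column $l$ sum to $(\delta_l(\eta)-\delta_l(\xi))_+$. By the inequality $(a-b)^2\le2a^2+2b^2$, these entries and the edges to $o$ together contribute at most $2\sum_lT_l(g_l)$. Hence $N(g)\le A(g)$.

Given $w\in W$, put $f(\xi,l)=w_l(\xi)$ and $f(o)=0$. Put $z(\xi,l)=w_i(\xi)$ for $\xi\in\Gamma_i$, and $z=f$ elsewhere. On every edge of $S_i$,

$$
Ew(\xi)-Ew(\eta)=\sum_{l,l'}\pi^e_{ll'}\big(f(\xi,l)-f(\eta,l')\big),\qquad \sum_{l,l'}(\pi^e_{ll'})^2\le1 .
$$

Consequently,

$$
S_i(Ew)\le m^2N(f),\qquad N(z)\le S_i(w_i). \tag{9}
$$

*Step 4: assembly.* Let every node $\xi\in\Gamma$ independently choose at most one index in $I(\xi)$, each with probability $1/m$. A site in $\Gamma_i$ is available to subdomain $i$ if it chooses $i$. For its other sites, subdomain $i$ uses private coins.

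Apply Proposition 5 to each $i$ with $K_i\ge1$, using the size bound $n'=\max\{mn+1,n_0,3m\}$. The event that it fails for $i$ has probability at most $1/n'$. This event is independent of the collection of failure events with indices outside $I_i$. By the Lovász local lemma [2], there is an outcome with no failure.

Intersect the sets obtained for $i$ with $\Gamma_i$. Take all resulting singletons as subobjects, remove their nodes from the other sets, and split those sets by objects. Since each node chooses at most one subdomain, this gives a disjoint family $\mathcal P$. Its size is at most

$$
C(\log n')^{33}\sum_iK_i\le Ck(1+\log n)^{33}.
$$

For $w\in\widetilde W(\mathcal P)$, the functions $f$ and $z$ of Step 3 satisfy (6). Then (5) and (9) give

$$
S_i(Ew)\le C(1+\log n)^{23}\,\theta\sum_{l\in I_i}S_l(w_l).
$$

Summing over $i$ proves the bound for $S(Ew)$.

It remains to ensure definiteness. The kernel of $S$ has dimension at most $k$, since it meets $\widetilde W_*$ only in zero. A nonzero kernel vector in $\widetilde W(\mathcal P)$ is discontinuous at some node. Making that node a subobject of its own lowers the dimension of $\ker S\cap\widetilde W(\mathcal P)$. After at most $k$ such steps we have a BDDC space. ∎

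### 4.2. Reduction to disjoint stars

We now work in the setting of Proposition 5, with $n$ sufficiently large in terms of $m$. We use two inequalities from [21, Theorems 1.1 and 1.6] for independent random matrices $X_j$.

* *Chernoff.* Let the $X_j$ be positive semidefinite, of order at most $n$ and of norm at most $R$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\sum\mathbb EX_j$. Then the spectrum of $\sum X_j$ lies in $[\mu_-/2,2\mu_+]$ with probability at least $1-2n\exp(-\mu_-/(8R))$.
* *Bernstein.* Let the $X_j$ be centered $d_1\times d_2$ matrices of norm at most $R$. Suppose that $\sum\mathbb EX_jX_j^T$ and $\sum\mathbb EX_j^TX_j$ have norm at most $s^2$. Then $\|\sum X_j\|\ge a$ with probability at most $(d_1+d_2)\exp(-a^2/(2s^2+2Ra/3))$.

**Lemma 6.** *Let $u_j,v_j$ be vectors of length at most $\varepsilon$ in Euclidean spaces of dimension at most $n^2$, with $\sum u_ju_j^T\le I$ and $\sum v_jv_j^T\le I$. Let $\chi_j$ be independent Bernoulli variables with means $p_j\ge p\ge\varepsilon^2\lambda$. With probability at least $1-n^{-3}$,*

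$$
\Big\|\sum_j(\chi_j/p_j-1)\,u_jv_j^T\Big\|\le C\varepsilon\sqrt{\lambda/p}.
$$

*Proof.* Apply the Bernstein inequality with $R=s^2=\varepsilon^2/p$. ∎

A *star* $\sigma=(y,X,c)$ has a center $y\in V$, a nonempty set of leaves $X\subset V\setminus\{y\}$ and a conductance $c>0$. With $f_X$ the arithmetic mean of $f$ over $X$, put

$$
\ell_\sigma(f)=\sqrt{c|X|}\,\big(f(y)-f_X\big),\qquad Q_\sigma(f)=c\sum_{x\in X}(f(x)-f_X)^2 .
$$

The Laplacian of the star is

$$
N_\sigma(f)=c\sum_{x\in X}(f(y)-f(x))^2=\ell_\sigma(f)^2+Q_\sigma(f).
$$

**Lemma 7.** *There is a family $\mathcal S$ of stars, whose conductances are integer powers of $4$, such that every vertex lies in at most $C\lambda$ stars and*

$$
\sum_{\mathcal S}N_\sigma\le N\le C\sum_{\mathcal S}\ell_\sigma^2,\qquad \sum_{\mathcal S}Q_\sigma\le C\sum_{\mathcal S_1}\ell_\sigma^2 . \tag{10}
$$

*Here $\mathcal S_1\subset\mathcal S$ consists of the stars with one leaf.*

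*Proof.* We may treat each connected component of $N$ separately. Fix a root, and let $G$ be the Green function that vanishes when either argument is the root. The effective resistance $R_{xy}=G(x,x)+G(y,y)-2G(x,y)$ satisfies $(f(x)-f(y))^2\le R_{xy}N(f)$.

With $c_{xy}$ the conductances of $N$, put $p(x,y)=c_{xy}(G(x,x)-G(x,y))$. These numbers are nonnegative by the maximum principle. They sum to one over $y$, unless $x$ is the root, where they vanish. Moreover, $p(x,y)+p(y,x)=c_{xy}R_{xy}$.

Let each nonroot $x$ draw $r_0=\lceil C\lambda\rceil$ independent vertices $y$ from $p(x,\cdot)$. Each draw contributes the term $(f(x)-f(y))^2/(r_0R_{xy})$, which is at most $N(f)/r_0$. The expected sum is $N$. By the Chernoff inequality, some outcome lies between $N/2$ and $2N$. Merge repeated draws and round the conductances to powers of $4$. We obtain a directed graph of out-degree at most $r_0$ whose Laplacian is equivalent to $N$.

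Fix $y$. Group the tails of the edges entering $y$ into sets $X_1,X_2,\dots$ according to their conductances $c_1>c_2>\cdots$. Choose $x_j\in X_j$, and let $j_0=\lceil\log_4(4n)\rceil$. Use the star $(y,X_j,c_j)$ for $j\le j_0$, and the star $(x_{j-j_0},X_j,c_j)$ for $j>j_0$. Moving the centers in this way perturbs the vector of weighted edge differences by a vector of squared length

$$
\sum_{j>j_0}c_j|X_j|\big(f(x_{j-j_0})-f(y)\big)^2\le\frac14\sum_jc_j\big(f(x_j)-f(y)\big)^2 .
$$

This is at most a quarter of the energy of the edges entering $y$, so equivalence with $N$ is preserved. Each vertex is now a leaf of at most $r_0$ stars and the center of at most $j_0+r_0$.

On the leaves of each star with $|X|\ge2$, place a graph of bounded degree whose spectral gap is bounded below. Such expanders exist on any number of vertices [1]. Add its edges as one-leaf stars of conductance $c$. Their total energy is equivalent to $Q_\sigma$. This gives the last two inequalities in (10), together with $\sum N_\sigma\le CN$. Finally, divide all conductances by a fixed power of $4$. ∎

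In particular, there are at most $n^2$ center–leaf pairs, counted with multiplicity. The next lemma makes the stars disjoint outside a small set of sites. The lower bound then holds only on a prescribed subspace.

**Lemma 8.** *There is a number $\gamma=C\lambda^6$ with the following property. Let $N$ be positive definite on a subspace $\mathcal V\subset\mathbb R^V$. With probability at least $1-1/n$, there are a set $Z_0$ of at most $C\lambda^{13}\dim\mathcal V$ sites and a family $\mathcal K$ of stars such that:*

1. *all conductances and numbers of leaves are powers of $4$, and there are at most $n^2$ center–leaf pairs;*
2. *a site outside $Z_0$ meets at most one star of $\mathcal K$, and is available if it meets one;*
3. *the forms $B=\sum_{\mathcal K}\ell_\sigma^2$ and $N_{\mathcal K}=\sum_{\mathcal K}N_\sigma$ satisfy $B\le N_{\mathcal K}\le N$ on $\mathbb R^V$, and $N\le\gamma B$ on $\mathcal V$.*

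*Proof.* Take $\mathcal S$ from Lemma 7, and an integer $D\le C\lambda$ such that each site meets at most $D/m$ stars. Let each available site independently pick at most one star that it meets, each with probability $m/D$. Overall, a site picks a given star that it meets with probability $1/D$.

We trim each star $\sigma=(y,X,c)$ to $\sigma'=(y,X',c)$. Let $D'=CD\lambda$ with $C$ large.

* If $|X|\le D'$, let $X'$ consist of one leaf fixed in advance. The *key sites* of $\sigma$ are those of $y$ and of this leaf.
* If $|X|>D'$, the only key site is that of $y$. The leaves occupy at least $|X|/m$ sites. With probability at least $1-n^{-4}$, at least $|X|/(2mD)$ of these sites pick $\sigma$. Among the leaves at those sites, choose a set $X'$ whose size is a power of $4$ and at least $|X|/(8mD)$.

In both cases $|X|\le D'|X'|$. Since $c|X'|(f_{X'}-f_X)^2\le Q_\sigma(f)$, we have

$$
\ell_\sigma^2\le2D'\big(\ell_{\sigma'}^2+Q_\sigma\big). \tag{11}
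$$

Give $\mathcal V$ the inner product $N$, and let $a_\sigma\in\mathcal V$ represent $\ell_\sigma$. By (10), $\sum a_\sigma a_\sigma^T\le I$. Call $\sigma$ *heavy* if $|a_\sigma|>\varepsilon$, with $\varepsilon$ chosen below. There are at most $\varepsilon^{-2}\dim\mathcal V$ heavy stars. Let $Z_0$ consist of their key sites.

Keep a star if it is heavy or if all its key sites pick it. Let $\mathcal K$ consist of the trimmed versions of the kept stars. Properties 1 and 2 and the inequalities $B\le N_{\mathcal K}\le N$ hold by construction.

A star that is not heavy is kept with probability at least $D^{-2}$. These stars can be colored with $2D+1$ colors so that stars of one color have disjoint key sites, and hence are kept independently. Apply Lemma 6 to each color class with $u_\sigma=v_\sigma=a_\sigma$, once within $\mathcal F=\mathcal S$ and once within $\mathcal F=\mathcal S_1$. On $\mathcal V$ we obtain

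$$
\sum_{\sigma\in\mathcal F}\ell_\sigma^2\le D^2\sum_{\sigma\in\mathcal F\text{ kept}}\ell_\sigma^2+\varepsilon'N,\qquad\varepsilon'=C\varepsilon\lambda^{5/2}. \tag{12}
$$

The total probability of failure is less than $1/n$.

One-leaf stars are not changed by trimming. Thus (10) and (12) give $\sum_{\mathcal S}Q_\sigma\le C(D^2B+\varepsilon'N)$ on $\mathcal V$. Combining this with (10), (11) and (12) for $\mathcal F=\mathcal S$ yields

$$
N\le CD^4D'B+CD^2D'\varepsilon'N\le C\lambda^6B+C\varepsilon\lambda^{13/2}N\qquad\text{on }\mathcal V.
$$

Take $\varepsilon$ to be a small multiple of $\lambda^{-13/2}$ and absorb the last term. This choice also meets the hypothesis of Lemma 6. ∎

### 4.3. Bundling the stars

The *type* of a star is the pair formed by its conductance and its number of leaves. A *bundle* is a nonempty set $b\subset\mathcal K$ of stars of one type. Its functional

$$
\phi_b=|b|^{-1/2}\sum_{\sigma\in b}\ell_\sigma
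$$

involves only an unweighted sum over the centers and an unweighted sum over the leaves. A *system* is a family $\mathcal B$ of at most $k$ disjoint bundles. By the Cauchy–Schwarz inequality, $\sum_{b\in\mathcal B}\phi_b^2\le B$.

The next lemma is the core of the proof, and the only place where (4) is used. Put

$$
\rho=C_1\gamma\lambda,\qquad\beta=C_1\gamma\lambda^4,
$$

where $C_1$ is a sufficiently large constant.

**Lemma 9.** *Let $\mathcal V$ and $\mathcal K$ be as in Lemma 8, and suppose that $\rho A\le N$ on $\mathcal V$. For any $\psi_1,\dots,\psi_J\in\mathcal V$ with $\sum_jB(\psi_j)=1$, there is a system $\mathcal B$ such that*

$$
\sum_{b\in\mathcal B}\sum_j\phi_b(\psi_j)^2\ge\frac1{2\beta}.
$$

*Proof.* Write $\Psi=(\psi_1,\dots,\psi_J)$ and $\zeta_\sigma=\ell_\sigma(\Psi)\in\mathbb R^J$, so that $\sum_{\mathcal K}|\zeta_\sigma|^2=1$.

*Step 1: greedy selection.* Select disjoint bundles one at a time, subject to

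$$
|\phi_b(\Psi)|^2\ge\frac1\beta\Big(\sum_{\sigma\in b}|\zeta_\sigma|^2+\frac1k\Big). \tag{13}
$$

If $k$ bundles can be selected, we are done. Otherwise, the process stops with a remainder $\mathcal R\subset\mathcal K$ that contains no bundle satisfying (13). It then suffices to prove that

$$
\sum_{\mathcal R}|\zeta_\sigma|^2\le\frac12. \tag{14}
$$

Let $b\subset\mathcal R$ be a bundle and let $u\in\mathbb R^J$ be a unit vector. Order the positive numbers among $\zeta_\sigma\cdot u$, $\sigma\in b$, as $a_1\ge a_2\ge\cdots$. The first $j$ of these stars form a bundle that violates (13). Hence

$$
ja_j^2\le\frac1\beta\Big(\sum_b|\zeta_\sigma|^2+\frac1k\Big).
$$

Divide by $j$, sum over $j\le n^2$, and treat the negative numbers in the same way. This gives

$$
\sum_b(\zeta_\sigma\cdot u)^2\le\frac{C\lambda}\beta\Big(\sum_b|\zeta_\sigma|^2+\frac1k\Big).
$$

Now let $0\le\omega_\sigma\le12k$ be weights supported on stars of $\mathcal R$ of at most $C\lambda^2$ types. Apply the last inequality to each type within each level set of $\omega$, and integrate over the levels. We obtain

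$$
\sum_\sigma\omega_\sigma(\zeta_\sigma\cdot u)^2\le\frac{C\lambda}\beta\Big(\sum_\sigma\omega_\sigma|\zeta_\sigma|^2+\lambda^2\Big). \tag{15}
$$

*Step 2: a heat flow.* Let $\nu_\sigma$ be the probability measure with mass $1/2$ at the center of $\sigma$ and mass $1/2$ spread uniformly over its leaves. Define a probability measure on $V$ by

$$
\mu(x)=\frac13\Big(\sum_{\mathcal K}|\zeta_\sigma|^2\nu_\sigma(x)+\frac{\tau(x)}k+\frac1{|V|}\Big).
$$

Let $\mathcal E=N_{\mathcal K}+\rho A$, and let $\Delta\ge0$ be the operator of this Laplacian in $L^2(\mu)$. For $v\in V$ and $t>0$, put

$$
q=q_{v,t}=e^{-t\Delta}\big(\mathbf 1_v/\mu(v)\big).
$$

Then $q\ge0$ and $\sum_x\mu(x)q(x)=1$, so $q\le3n$. For an expression $\Phi$ depending on $(v,t)$, abbreviate

$$
\int\Phi=2\sum_v\mu(v)\int_0^\infty\Phi(v,t)\,dt .
$$

Since $\mathcal E(f,q_{v,t})=(\Delta e^{-t\Delta}f)(v)$, the spectral theorem gives

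$$
f-\int\mathcal E(f,q)\,q\in\ker\mathcal E,\qquad\int\mathcal E(f,q)^2=\mathcal E(f). \tag{16}
$$

The entropy $\sum_x\mu(x)q(x)\log q(x)$ is nonnegative and starts at $\log(1/\mu(v))\le\log(3n)$. Its rate of decrease, computed on the component of $v$, is $\mathcal E(q,\log q)\ge4\mathcal E(\sqrt q)$. Therefore

$$
\int\mathcal E(\sqrt q)\le\tfrac12\log(3n). \tag{17}
$$

Define $F(g)=\sum_{\mathcal R}\zeta_\sigma\ell_\sigma(g)\in\mathbb R^J$. This map vanishes on $\ker\mathcal E$. On $\mathcal V$ we have $\mathcal E\le2N\le2\gamma B$. By (16) and the Cauchy–Schwarz inequality,

$$
\sum_{\mathcal R}|\zeta_\sigma|^2=\sum_jF(\psi_j)_j=\int\sum_j\mathcal E(\psi_j,q)F(q)_j\le\Big(2\gamma\int|F(q)|^2\Big)^{1/2}.
$$

So (14) follows once we show that

$$
\int|F(q)|^2\le\frac1{8\gamma}. \tag{18}
$$

*Step 3: only a few types matter at each time.* At time $t$, split $F=F_{\rm in}+F_{\rm out}$. The first part contains the stars of $\mathcal R$ whose conductance satisfies $n^{-5}\le ct\le n^5$. These have at most $C\lambda^2$ types. For the second part,

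$$
|F_{\rm out}(q)|^2\le\sum_{\sigma\text{ out}}N_\sigma(q).
$$

Consider a center–leaf pair $\{x,y\}$ of conductance $c$, with $q(x)>q(y)$. We have $c(q(x)-q(y))^2\le9n^2c$. In addition, all edges leaving the set $\{q\ge q(x)\}$ carry flux of the same sign, so

$$
c\big(q(x)-q(y)\big)\le\mathcal E\big(q,\mathbf 1_{\{q\ge q(x)\}}\big)\le\|\Delta q\|_{L^2(\mu)}\le\sqrt{3n}/t .
$$

Use the first bound for $t<n^{-5}/c$ and the second for $t>n^5/c$. The integral of $c(q(x)-q(y))^2$ over these times is at most $9n^{-3}+3n^{-4}$. There are at most $n^2$ pairs, and hence

$$
\int|F_{\rm out}(q)|^2\le C/n. \tag{19}
$$

*Step 4: the low and high parts of $q$.* Fix Lipschitz functions $\varphi_1,\varphi_2$ on $[0,\infty)$ with

$$
\varphi_1(a)^2+\varphi_2(a)^2=a^2,\qquad\varphi_1=0\text{ on }[2,\infty),\qquad\varphi_2=0\text{ on }[0,1].
$$

For example, take $a$ times the cosine and the sine of a piecewise linear angle. Put $g_j=\sqrt{3k}\,\varphi_j\big(\sqrt{q/(3k)}\big)$ for $j=1,2$. Then

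$$
q=g_1^2+g_2^2,\qquad g_1^2\le12k,\qquad\mathcal E(g_j)\le C\mathcal E(\sqrt q).
$$

Write $\nu_\sigma(g^2)$ for the mean of $g^2$ under $\nu_\sigma$. Factoring a difference of squares and using the Cauchy–Schwarz inequality gives $\ell_\sigma(g^2)^2\le4\nu_\sigma(g^2)N_\sigma(g)$. Consequently,

$$
|F_{\rm in}(g_j^2)|^2\le4N_{\mathcal K}(g_j)\,\max_{|u|=1}\sum_{\sigma\text{ in}}\nu_\sigma(g_j^2)(\zeta_\sigma\cdot u)^2 . \tag{20}
$$

By the definition of $\mu$, we have $\sum_\sigma\nu_\sigma(g_j^2)|\zeta_\sigma|^2\le3$.

For $j=1$, inequality (15) bounds the maximum in (20) by $C\lambda^3/\beta$, and $N_{\mathcal K}(g_1)\le C\mathcal E(\sqrt q)$.

For $j=2$, the maximum is at most $3$. The support of $g_2$ lies in $\{q>3k\}$, and $\tau(\{q>3k\})\le3k\,\mu(\{q>3k\})\le1$. Thus (4) applies and gives

$$
N_{\mathcal K}(g_2)\le N(g_2)\le A(g_2)\le C\rho^{-1}\mathcal E(\sqrt q).
$$

Combining these estimates with (17) and (19), we find

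$$
\int|F(q)|^2\le C\Big(\frac{\lambda^4}\beta+\frac\lambda\rho+\frac1n\Big).
$$

For $C_1$ and $n_0$ large enough, this is (18). ∎

### 4.4. Proof of Proposition 5

Take a basis of $\mathbb R^V$ that is orthogonal for both $N$ and $A$. Let $\mathcal V$ be the span of the basis vectors with $N>\rho A$. Every $f$ splits as

$$
f=f_1+f_2,\qquad f_1\in\mathcal V,\qquad N(f)=N(f_1)+N(f_2),\qquad N(f_2)\le\rho A(f). \tag{21}
$$

If $\mathcal V=\{0\}$, the empty family suffices. Otherwise, fix an outcome for which Lemma 8 holds. Lemma 9 then applies. From now on, $\mathcal V$ carries the inner product $B$.

*Step 1: a few systems control all of $\mathcal V$.* Apply Lemma 9 to an orthonormal basis of $\mathcal V$, scaled by $(\dim\mathcal V)^{-1/2}$. Each $\phi_b$ has norm at most one, so

$$
\dim\mathcal V\le2\beta k .
$$

Each system $\mathcal B$ defines a matrix $0\le H_{\mathcal B}\le I$, which represents $\sum_{b\in\mathcal B}\phi_b^2$ on $\mathcal V$. By Lemma 9, for every positive semidefinite matrix $X$ of trace one, some system has $\operatorname{tr}(XH_{\mathcal B})\ge1/(2\beta)$. There are finitely many systems. The minimax theorem therefore gives a random system with $\mathbb EH_{\mathcal B}\ge I/(2\beta)$. By the Chernoff inequality, there are $r=\lceil C\beta\lambda\rceil$ systems $\mathcal B_1,\dots,\mathcal B_r$ such that

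$$
\sum_{j=1}^r\sum_{b\in\mathcal B_j}\phi_b^2\ge\frac r{4\beta}\,B\qquad\text{on }\mathcal V. \tag{22}
$$

*Step 2: removing the overlap between systems.* Let $\varepsilon$ be a small multiple of $1/r$, and let $a_\sigma\in\mathcal V$ represent $\ell_\sigma$. Then $\sum_{\mathcal K}a_\sigma a_\sigma^T=I$. Call a star *isolated* if $|a_\sigma|>\varepsilon$, or if it lies in a bundle of some $\mathcal B_j$ that has fewer than $\varepsilon^{-2}$ stars. The number of isolated stars is at most

$$
(\dim\mathcal V+rk)\,\varepsilon^{-2}\le Ckr^3\le Ck\lambda^{33}.
$$

Let every other star independently choose a uniformly random $j\in\{1,\dots,r\}$. For $b\in\mathcal B_j$, let $b^0$ be the set of its isolated stars, and let $b^j$ be the set of its other stars that chose $j$. Put

$$
\widetilde\phi_{j,b}=|b|^{-1/2}\Big(\sum_{\sigma\in b^0}\ell_\sigma+r\sum_{\sigma\in b^j}\ell_\sigma\Big).
$$

For fixed $j$, apply Lemma 6 to the nonisolated stars in the bundles of $\mathcal B_j$. Take $p=1/r$, $v_\sigma=a_\sigma$ and $u_\sigma=|b|^{-1/2}e_b$, where $e_b$ is the coordinate vector of the bundle containing $\sigma$. With probability at least $1-rn^{-3}$, the sum over $j$ satisfies

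$$
\sum_{j,b}(\widetilde\phi_{j,b}-\phi_b)^2\le C\varepsilon^2r^2\lambda\,B\le\frac r{16\beta}\,B\qquad\text{on }\mathcal V.
$$

The set $b^j$ is empty unless $|b|\ge\varepsilon^{-2}\ge r^2$. The scalar Chernoff inequality thus gives $|b^j|\le2|b|/r$ for all $j$ and $b$, with probability at least $1-rn^2e^{-r/3}$.

Fix an outcome with both properties. The first, together with (22), gives

$$
\sum_{j,b}\widetilde\phi_{j,b}^{\,2}\ge\frac r{16\beta}\,B\ge\frac r{16\beta\gamma}\,N\qquad\text{on }\mathcal V. \tag{23}
$$

The second gives $\widetilde\phi_{j,b}^{\,2}\le2\sum_{b^0}\ell_\sigma^2+4r\sum_{b^j}\ell_\sigma^2$. Hence

$$
\sum_{j,b}\widetilde\phi_{j,b}^{\,2}\le4rB\le4rN\qquad\text{on }\mathbb R^V. \tag{24}
$$

*Step 3: the sets of sites.* A *group* is either a single isolated star or a nonempty set $b^j$. The groups are disjoint, there are at most $Ck\lambda^{33}$ of them, and each consists of stars of one type.

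Make each site of $Z_0$ a singleton. There are at most $C\lambda^{13}\dim\mathcal V\le Ck\lambda^{23}$ such sites. Any other site $\xi$ that meets a group meets exactly one star. Label $\xi$ by this group and by the list that records, for each $l$, whether $(\xi,l)$ is the center of that star, a leaf, or neither. The sites with a common label form one set. This gives at most $3^m$ sets per group, and they consist of available sites.

Suppose that $f$ and $z$ satisfy (6) for this family. In each group, the sum of $f-z$ over the centers vanishes, and so does its sum over the leaves. Since the stars of the group have the same type, $\sum_\sigma\ell_\sigma(f-z)=0$ over the group. Thus every $\widetilde\phi_{j,b}$ vanishes on $f-z$, and so takes the same value on $f_1$ and on $z-f_2$. By (23), (24) and (21),

$$
N(f_1)\le64\beta\gamma\,N(z-f_2)\le128\beta\gamma\big(N(z)+\rho A(f)\big).
$$

Since $\beta\gamma\rho\le C\lambda^{23}$, this proves (5). ∎

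**Remark 10.** The finite element structure enters only through (3). Theorem 4 therefore holds for every positive definite problem whose subdomain matrices are graph Laplacians, possibly with Dirichlet nodes. It does not cover elasticity, or weightings that couple different nodes, such as deluxe scaling.

## 5. Two Examples

We show that neither the presence of logarithms nor the use of disconnected subobjects can be avoided in Theorem 4.

Mesh $\Omega=(0,M)^2\times(-1,1)$ by unit cubes, and impose the Dirichlet condition on the top face. Let $\Omega_1$ and $\Omega_2$ be the lower and upper halves, so that $n=(M+1)^2$. Take $\delta_1=1$ and $\delta_2=0$. Every upper cube touches the Dirichlet boundary. Hence $S_2(v)$ is uniformly equivalent to $\sum_\xi\omega(\xi)v(\xi)^2$, where $\omega(\xi)$ is the largest coefficient of an upper cube containing $\xi$. In $\Omega_1$, take a constant coefficient so large that

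$$
\min_{a\in\mathbb R}S_2(v-a)\le S_1(v)\qquad\text{for all }v.
$$

The single constraint $S_2(w_1-w_2,1)=0$ defines a BDDC space with $\kappa\le2$. Indeed, let $a=S_2(w_1,1)/S_2(1)=S_2(w_2,1)/S_2(1)$. Then

$$
S(Ew)=S_1(w_1)+S_2(w_1-a)+a^2S_2(1)\le2S_1(w_1)+S_2(w_2).
$$

Now let $\mathcal P$ be any nonempty family of disjoint subobjects. Take $w_1=1$. On each $\Lambda\in\mathcal P$, let $w_2$ be the multiple of $1/\omega$ with arithmetic mean one, and let $w_2=0$ elsewhere. Then $w\in\widetilde W(\mathcal P)$, and (2) gives

$$
\kappa\big(\widetilde W(\mathcal P)\big)\sum_{\Lambda\in\mathcal P}\frac{|\Lambda|^2}{\sum_{\xi\in\Lambda}1/\omega(\xi)}\ \ge\ \frac1C\sum_{\xi\in\Gamma}\omega(\xi). \tag{25}
$$

### 5.1. A logarithmic loss is necessary

Give the upper cube with center $x$ the coefficient $(1+|x|)^{-2}$. Then $\sum_\Gamma\omega\ge C^{-1}\log n$. Every set $\Lambda$ of planar lattice points satisfies $\sum_\Lambda(1+|\xi|)^2\ge C^{-1}|\Lambda|^2$, so each summand on the left of (25) is bounded. It follows that

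$$
|\mathcal P|\;\kappa\big(\widetilde W(\mathcal P)\big)\ge C^{-1}\log n ,
$$

although one general constraint gives $\kappa\le2$. The two logarithmic factors in Theorem 4 cannot both be removed.

### 5.2. Connected subobjects are not enough

Give the coefficient $1$ to the cubes $[3i,3i+1]\times[3j,3j+1]\times[0,1]$, and the coefficient $n^{-2}$ to the other upper cubes. Then $\sum_\Gamma\omega\ge n/C$.

Suppose that every subobject is connected, two nodes being adjacent when they share an element. Such a subobject either lies in a single cube of coefficient $1$, or contains a node with $\omega=n^{-2}$. In both cases its summand in (25) is at most $4$. Hence

$$
|\mathcal P|\;\kappa\big(\widetilde W(\mathcal P)\big)\ge n/C .
$$

Without the connectedness requirement, Theorem 4 makes this product polylogarithmic in $n$.

## 6. Conclusion

For scalar diffusion with pointwise weights and boundedly many neighbors per subdomain, arithmetic averages on disjoint subobjects match any BDDC constraints up to polylogarithmic factors. This holds for the coarse dimension and the condition number at the same time, in three dimensions as well as two, and for every elementwise coefficient. The subobjects must be allowed to be disconnected, and some logarithmic loss must be accepted.

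Three questions remain open. Our exponents are far from the lower bound of Section 5.1, and too large to give useful estimates at practical subdomain sizes. Our selection of subobjects uses local eigenvectors, so a cheaper rule with a similar guarantee would be valuable. Finally, we do not know whether the same comparison holds for deluxe scaling.

## References

1. N. Alon. Explicit expanders of every degree and size. *Combinatorica* 41, 2021.
2. N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.
3. S. Badia, A. F. Martín and H. Nguyen. Balancing domain decomposition by constraints associated with subobjects. *Appl. Math. Lett.* 87, 2019. arXiv:2001.07289.
4. S. Badia, A. F. Martín and H. Nguyen. Physics-based balancing domain decomposition by constraints for multi-material problems. *J. Sci. Comput.* 79, 2019.
5. C. R. Dohrmann. A preconditioner for substructuring based on constrained energy minimization. *SIAM J. Sci. Comput.* 25, 2003.
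6. O. Gurel-Gurevich, A. Nachmias and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.
7. A. Heinlein, A. Klawonn, M. Lanser and J. Weber. A frugal FETI-DP and BDDC coarse space for heterogeneous problems. *Electron. Trans. Numer. Anal.* 53, 2020.
8. H. H. Kim, E. Chung and J. Wang. BDDC and FETI-DP algorithms with adaptive coarse spaces for three-dimensional elliptic problems with oscillatory and high contrast coefficients. arXiv:1606.07560, 2016.
9. A. Klawonn, M. Kühn and O. Rheinbach. Adaptive coarse spaces for FETI-DP in three dimensions. *SIAM J. Sci. Comput.* 38, 2016.
10. J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61, 2014.
11. J. Mandel and C. R. Dohrmann. Convergence of a balancing domain decomposition by constraints and energy minimization. *Numer. Linear Algebra Appl.* 10, 2003.
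12. J. Mandel and B. Sousedík. BDDC and FETI-DP under minimalist assumptions. *Computing* 81, 2007.
13. J. Mandel, B. Sousedík and C. R. Dohrmann. Multispace and multilevel BDDC. *Computing* 83, 2008.
14. J. Mandel, B. Sousedík and J. Šístek. Adaptive BDDC in three dimensions. *Math. Comput. Simulation* 82, 2012.
15. V. Maz'ya. *Sobolev Spaces*, 2nd edition. Springer, 2011.
16. C. Pechstein and C. R. Dohrmann. A unified framework for adaptive BDDC. *Electron. Trans. Numer. Anal.* 46, 2017.
17. C. Pechstein, M. Sarkis and R. Scheichl. New theoretical coefficient robustness results for FETI-DP. In *Domain Decomposition Methods in Science and Engineering XX*. Springer, 2013.
18. A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2018.
19. D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.* 40, 2011.
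20. N. Spillane and D. J. Rixen. Automatic spectral coarse spaces for robust finite element tearing and interconnecting and balanced domain decomposition algorithms. *Int. J. Numer. Methods Engrg.* 95, 2013.
21. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
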